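# Optimality of Short Extremals for Higher Order Differential Inclusions with Strongly Convex Values: Sharp Limits on the Order and the Endpoint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmudov proved that the Euler-Lagrange and endpoint conditions are sufficient for optimality in convex Lagrange problems with $m$th-order differential inclusions. We determine how far convexity of the graph can be removed on uniformly short time intervals. The inclusion $x^{(m)}\in F(x,\dots,x^{(j)},t)\subset\mathbb R^n$ has strongly convex values and a semiconcave Hamiltonian with Lipschitz maximizer. The Lagrangian is convex, strongly convex in $x^{(m-1)}$, and has bounded slope along the extremal. For $n\ge2$, sufficiency holds exactly in two cases: all $2m$ endpoint data are fixed, except possibly one position, and $2j\le m+2$; or all are fixed except one derivative, and $2j\le m$. In particular, if the endpoints are fixed and $F$ may depend on all lower derivatives, sufficiency holds if and only if $m\le4$. In every other case one analytic autonomous inclusion has non-optimal analytic extremals on arbitrarily short intervals.

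*2020 Mathematics Subject Classification.* 49K21; 34A60; 26D10

*Keywords.* Higher order, non-convex, Euler-Lagrange, endpoint constraints, weighted Poincaré inequality

## 1. Introduction

In a convex control problem every normal extremal is optimal. Without convexity one still expects short extremals to be optimal, as short geodesics are. We show that for higher order differential inclusions this expectation has an exact range of validity.

In the paper [7], Mahmudov minimizes a Lagrange functional over the solutions of an $m$th-order inclusion, with a separate constraint on each of $x,x',\dots,x^{(m-1)}$ at each endpoint. His Theorem 3.1 gives sufficient conditions when the graph of $F$ is convex. His Theorem 3.6 allows non-convex $F$, but defines the locally adjoint mapping (LAM) by a *global* supporting inequality for the Hamiltonian. The papers [8], [9] extend the convex theory to duality and state constraints. We ask when the global inequality can be replaced by the ordinary derivative of the Hamiltonian.

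In the book [2], short extremals are treated by fields of extremals when the maximized Hamiltonian is smooth. In the paper [10], Pliś obtains small-time convexity of reachable sets for first order systems with strongly convex velocity sets. In the paper [6], strict convexity of reachable sets is proved for a class of planar nonlinear systems.

The closest work known to us is the paper [1] of Agrachev and Biolo, where the control lies in a ball. Under bracket conditions they prove that an extremal is locally time-optimal near one isolated zero of its switching vector. One of their proofs uses a norm weighted by the distance to that zero.

For an $m$th-order inclusion, the adjoint function can have $m-1$ zeros in an arbitrarily short interval. A uniform result must therefore handle colliding zeros. Let $x^{(j)}$, $j\le m-1$, be the highest derivative on which $F$ may depend. Under the curvature, regularity and Legendre hypotheses of Section 2, and for $n\ge2$, we obtain the following classification.

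| Endpoint data that may range over a convex set | Uniformly short extremals are optimal |
|---|---|
| none | if and only if $2j\le m+2$ |
| the position at one end | if and only if $2j\le m+2$ |
| one derivative of positive order at one end | if and only if $2j\le m$ |
| two or more | false in general, even for $j=0$ |

Here "uniformly" means that the permitted length depends only on $m$ and on the constants in the hypotheses, including a bound for the slope of the Lagrangian. It does not depend on the adjoint function. The positive statements also hold for $n=1$, where we do not claim sharpness. To our knowledge these thresholds are new.

Section 2 states the problem and the local Euler-Lagrange conditions.

Section 3 proves sufficiency. We show that the adjoint function is pointwise comparable with a polynomial, up to a controlled additive error. We then prove a Poincaré inequality with a polynomial weight, whose constant does not depend on the zeros of the weight.

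Section 4 constructs non-optimal extremals in all remaining cases. It also shows that the threshold $2j\le m+2$ decides whether short extremals of the inclusion must end on the boundary of the reachable set.

## 2. Notations and preliminaries

Fix $m,n\ge1$, $0\le j\le m-1$ and $0<T\le1$. For $x\in W^{m,1}([0,T];\mathbb R^n)$ write $X=(x,\dots,x^{(m-1)})$ and $Z=(x,\dots,x^{(j)})$. We consider the problem

$$
(P_T)\qquad
\begin{aligned}
&\text{minimize } J[x]=\int_0^T L(X(t),t)\,dt,\\
&x^{(m)}(t)\in F(Z(t),t)\quad\text{a.e. } t\in[0,T],\\
&x^{(k)}(0)\in M_k,\quad x^{(k)}(T)\in Q_k,\quad k=0,\dots,m-1.
\end{aligned}
$$

The sets $F(z,t)$ are nonempty and compact, and $H(z,p,t)=\max\{\langle p,v\rangle:v\in F(z,t)\}$. We assume the following, with constants $\alpha>0$, $K\ge0$, $\mu\ge0$.

**(F1)** For $p\ne0$ there is $\varphi(z,p,t)\in F(z,t)$ such that
$$\langle p,\varphi(z,p,t)-v\rangle\ge\alpha|p|\,|\varphi(z,p,t)-v|^2\qquad\text{for all }v\in F(z,t).$$

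**(F2)** The mapping $\varphi(\cdot,p,t)$ is $K$-Lipschitz.

**(F3)** The function $z\mapsto H(z,p,t)-K|p||z|^2$ is concave.

**(L)** $L$ is continuous, and $L(v_0,\dots,v_{m-1},t)-\mu|v_{m-1}|^2$ is convex in $(v_0,\dots,v_{m-1})$.

Condition (F1) expresses strong convexity of the values, and $\{\varphi\}$ is the argmaximum set. Condition (F2) is hypothesis (H2) of [5]. Balls of bounded radius satisfy (F1)-(F3) if their centre and radius have bounded first and second $z$-derivatives. For $\mu>0$, condition (L) includes the strong Legendre condition.

**Definition 2.1.** A feasible arc $\tilde x$ is an *extremal with slope at most $G$* if there are absolutely continuous functions $p_0,\dots,p_{m-1}$, with $p:=p_{m-1}$ and $p_{-1}:=0$, such that for $k=0,\dots,m-1$

$$p_k'+p_{k-1}=\ell_k-h_k,\qquad \langle p,\tilde x^{(m)}\rangle=H(\tilde Z,p,t)\qquad\text{a.e.},\tag{1}$$

$$\langle p_k(0),a-\tilde x^{(k)}(0)\rangle\le0\ \ (a\in M_k),\qquad \langle p_k(T),a-\tilde x^{(k)}(T)\rangle\ge0\ \ (a\in Q_k).\tag{2}$$

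Here $\ell=(\ell_0,\dots,\ell_{m-1})$ is a measurable subgradient of $L(\cdot,t)$ at $\tilde X(t)$ with $|\ell|\le G$. The vector $(h_0,\dots,h_j)$ is a Fréchet supergradient of $H(\cdot,p(t),t)$ at $\tilde Z(t)$, and $h_k=0$ for $k>j$.

If $p\in W^{m,1}$, the substitution
$$x^*=p,\qquad \eta_k^*=(-1)^kp^{(k)}-p_{m-1-k}\tag{3}$$
turns (1), (2) into conditions (i)-(iv) of [7], with the local superdifferential as LAM and the terminal signs of [7, Theorem 3.6(b)]. Our sufficiency theorem does not need this smoothness of $p$, and the examples of Theorem 4.2 have it.

An *endpoint pattern* is a set $\mathcal E\subset\{0,\dots,m-1\}\times\{0,1\}$. The sets $M_k$ with $(k,0)\in\mathcal E$ and $Q_k$ with $(k,1)\in\mathcal E$ are arbitrary nonempty convex sets. All other endpoint sets are single points. The decisive condition is

**(A)** Either $2j\le m+2$ and $\mathcal E$ is one of $\emptyset$, $\{(0,0)\}$, $\{(0,1)\}$; or $2j\le m$ and $\mathcal E$ has exactly one element.

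In Sections 2 and 3, $c$ and $C$ denote positive constants depending only on $m$. Let $\Pi$ be the space of real polynomials of degree at most $m-1$. Let $\mathcal M$ be the set of monic polynomials of degree $m-1$ with all roots in $[0,1]$. We use two classical facts (see [4]):

* *Markov's inequality.* On an interval of length $d$, $\max|q'|\le Cd^{-1}\max|q|$ for $q\in\Pi$.
* *Newton's inequalities.* The coefficients of a monic polynomial with only negative roots form a positive log-concave sequence.

For $s\in[0,1]$, let $\Gamma_s^\pm$ be the positively oriented boundary of the half-disc $\{|\zeta-s|<2,\ \pm\operatorname{Re}(\zeta-s)>0\}$. Then
$$|\zeta-u|\ge\max\{|s-u|,\ |\zeta-s|/2\},\qquad \zeta\in\Gamma_s^\pm,\ u\in[0,1].\tag{4}$$
The symbol $\oint$ denotes a contour integral divided by $2\pi\sqrt{-1}$.

**Lemma 2.2.** *For every $P\in\Pi^n$ there is a sum $W=\sum_k c_k|\omega_k|$ of at most $3^{m-1}$ terms, with $c_k>0$ and $\omega_k\in\mathcal M$, such that $|P|\le W\le2^{m-1}|P|$ on $[0,1]$.*

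*Proof.* For $P=0$ take the empty sum. Otherwise, factoring the nonnegative polynomial $|P|^2$ gives $|P(t)|=a\prod_r|t-\zeta_r|$, with at most $m-1$ complex numbers $\zeta_r$. Let $\tau_r$ be the point of $[0,1]$ nearest to $\zeta_r$. On $[0,1]$,
$$|t-\zeta_r|\le|t-\tau_r|+|\tau_r-\zeta_r|\,(|t|+|t-1|)\le2|t-\zeta_r|.$$
Multiply these inequalities, supply any missing factors in the form $1=|t|+|t-1|$, and expand. □

## 3. Sufficient conditions of optimality for $(P_T)$

The adjoint function may be only Lipschitz, so Taylor's formula does not describe its zeros. The next lemma replaces that formula. Write $If(t)=\int_0^tf$.

**Lemma 3.1.** *Let $p:[0,1]\to\mathbb R^n$ be continuous, and suppose that*
$$p-\sum_{l=1}^mI^lf_l\in\Pi^n,\qquad |f_l|\le\varepsilon|p|+\gamma,$$
*where $\gamma\ge0$ and $0\le\varepsilon\le c$. Then $|p-P|\le\frac12|p|+C\gamma$ on $[0,1]$ for some $P\in\Pi^n$.*

*Proof.* We first show that, for $P\in\Pi^n$, $\beta\ge0$ and $1\le l\le m$,
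$$|f|\le|P|+\beta\quad\Longrightarrow\quad |I^lf-q|\le C(|P|+\beta)\ \text{ for some }q\in\Pi^n.\tag{5}$$
By Lemma 2.2, $f$ splits into terms bounded by $c_k|\omega_k|$ and one term bounded by $\beta$. The last term needs no correction. So it suffices to find $q$ with $|I^lf-q|\le C|\omega|$ when $|f|\le|\omega|$ and $\omega\in\mathcal M$.

Suppose that the roots of $\omega$ are simple, and let $q_s$ be the Lagrange interpolant of $(\cdot-s)_+^{l-1}$ at these roots. For almost all $(s,t)$, the residue theorem gives Hermite's formula
$$(t-s)_+^{l-1}-q_s(t)=\omega(t)\oint_{\Gamma_s^+}\frac{(\zeta-s)^{l-1}}{\omega(\zeta)(\zeta-t)}\,d\zeta.$$
By (4), the right side is at most $C(1+|\log|t-s||)\,|\omega(t)|/|\omega(s)|$ in modulus. Multiplying by $f(s)/(l-1)!$ and integrating in $s$ gives the required $q$. For multiple roots, write $f=\omega f^\circ$ with $|f^\circ|\le1$, perturb the roots and pass to the limit. The polynomials $q$ stay bounded, so (5) follows.

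Now suppose that $|p-P|\le\frac12|p|+\beta$. This holds initially with $P=0$ and $\beta=\max|p|$. Then
$$|p|\le2|P|+2\beta,\qquad |P|\le\tfrac32|p|+\beta.\tag{6}$$
Applying (5) to each $f_l$ gives $\hat P\in\Pi^n$ with $|p-\hat P|\le C_1(\varepsilon|p|+\varepsilon\beta+\gamma)$, where $C_1=C_1(m)$. If $\varepsilon\le1/(2C_1)$, we may therefore replace $\beta$ by $\beta/2+C_1\gamma$. Under iteration $\beta\to2C_1\gamma$, and a subsequence of the polynomials converges. □

The next inequality is the source of both thresholds. The truncation at level $\kappa$ is needed because $p$ can vanish on whole intervals.

**Lemma 3.2.** *Let $0\le i,\nu\le m-1$. Assume that $2i\le m+2$ if $\nu=0$, and that $2i\le m$ if $\nu\ge1$. Let $y\in W^{m,\infty}(0,1)$ have all derivatives of orders $0,\dots,m-1$ equal to zero at both endpoints, except possibly $y^{(\nu)}$ at one endpoint. Then for all $\omega\in\mathcal M$ and $\kappa\ge0$,*
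$$\int_0^1|\omega||y^{(i)}|^2\le CE^2,\qquad E^2:=\int_{\{|\omega|>\kappa\}}|\omega||y^{(m)}|^2+\kappa\int_0^1|y^{(m-1)}|^2.\tag{7}$$

*Proof.* By reflection, the exceptional value is $y^{(\nu)}(1)$. Put $g=y^{(m)}$, $w=y^{(m-1)}$ and $b=m-1-\nu$. The conditions at $0$ give $\|y^{(i)}\|_2\le\|w\|_2\le\|g\|_2$. This settles $m=1$. For $m\ge2$ we may assume, by continuity, that $\kappa>0$ and that the roots of $\omega$ are simple and lie in $(0,1)$.

Write $\omega(s)=\sum_{r=0}^{m-1}a_r(s-1)^r$, so that all $a_r>0$. Integration by parts gives
$$\int_0^1qg=(-1)^bq^{(b)}(1)\,y^{(\nu)}(1),\qquad q\in\Pi.\tag{8}$$

*Step 1. Truncation.* Let $\psi$ be the odd function equal to $u$ on $[0,\kappa]$, to $2\kappa-u$ on $[\kappa,2\kappa]$, and to $0$ on $[2\kappa,\infty)$. Put $\Psi=\psi\circ\omega$. Then
$$|\Psi|\le\min\{\kappa,|\omega|\},\qquad |\omega-\Psi|\le|\omega|\mathbf 1_{\{|\omega|>\kappa\}},\qquad |\Psi'|\le|\omega'|,\qquad \int_0^1|\Psi'|\le C\kappa.$$
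The last bound holds because $\omega$ has at most $m-1$ intervals of monotonicity. We have
$$\omega g=f_0+f_1',\qquad f_0=(\omega-\Psi)g-\Psi'w,\qquad f_1=\Psi w,$$
and the Cauchy-Schwarz inequality gives $\|f_0\|_1\le CE$.

*Step 2. Reduction to one point in each gap.* The roots divide $[0,1]$ into $m$ closed intervals, and $|\omega|$ is unimodal on each. Fix one of them, $\Delta$, of length $d$. Let $|\omega|$ attain its maximum $\Omega$ over $\Delta$ at $t$.

The set $\{|\omega|\le4\kappa\}$ contributes at most $4E^2$ to (7), so we may assume $\Omega>4\kappa$. If $s\in\Delta$ and $|\omega(s)|>\kappa$, then $|\omega|\ge|\omega(s)|$ between $s$ and $t$. Hence
$$|\omega(s)|\Big(\int_t^s|g|\Big)^2\le E^2.$$
By Taylor's formula at $t$, it remains to prove
$$d^{\,l-i+1/2}\,\Omega^{1/2}\,|y^{(l)}(t)|\le CE,\qquad i\le l\le m-1.\tag{9}$$

*Step 3. The two outer gaps.* In the first gap $t=0$, and (9) is trivial. In the last gap $t=1$, and only $l=\nu\ge i$ matters. Here $f_1(0)=f_1(1)=0$, so (8) with $q=\omega$ gives $a_b|y^{(\nu)}(1)|\le CE$. If $\nu=0$, then $a_b=1$ and (9) follows.

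If $\nu\ge1$, let $d=\delta_1\le\dots\le\delta_{m-1}$ be the distances of the roots from $1$. Then $\Omega=\delta_1\cdots\delta_{m-1}$ and $a_b\ge\delta_{b+1}\cdots\delta_{m-1}$. Therefore
$$\frac{d^{\,2\nu-2i+1}\Omega}{a_b^2}\le\frac{\delta_1^{\,2\nu-2i+1}\,\delta_1\cdots\delta_b}{\delta_{b+1}\cdots\delta_{m-1}}\le\delta_{b+1}^{\,m-2i}\le1,$$
which again gives (9).

*Step 4. A representation in an inner gap.* Now both ends of $\Delta$ are roots. By Markov's inequality, $|\omega(s)|\ge\Omega/2>2\kappa$ for $|s-t|\le cd$. Thus the roots and the support of $\Psi$ are at distance at least $cd$ from $t$.

Put $\Gamma=\Gamma_t^-$, $k=m-1-l$, and
$$D(s)=\oint_\Gamma\frac{(t-\zeta)^k}{\omega(\zeta)(\zeta-s)}\,d\zeta\quad(s\ne t),\qquad \lambda=\frac{(\omega D)^{(b)}(1)}{\omega^{(b)}(1)}.$$
By residues, $\omega(s)D(s)=(t-s)_+^k-q(s)$, where $q$ is a polynomial of degree at most $m-2$. Hence $(q+\lambda\omega)^{(b)}(1)=0$, and $\lambda=0$ when $\nu=0$. Taylor's formula at $0$ and (8) give
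$$k!\,y^{(l)}(t)=\int_0^1(D-\lambda)\,\omega g=\int_0^1(Df_0-D'f_1)-\lambda\int_0^1f_0.\tag{10}$$
No boundary terms occur. Indeed, $f_1$ vanishes at $0$ and near $t$. At $1$, either $w(1)=0$, or $b=0$ and $D(1)=\lambda$.

For $\zeta\in\Gamma$ let $\rho=|\zeta-t|$. By (4), each root $\tau$ satisfies $|\zeta-\tau|\ge\max\{|t-\tau|,c(d+\rho)\}$. Two roots are within distance $d$ of $t$. Consequently
$$|\omega(\zeta)|\ge c\,\Omega^{1/2}(d+\rho)^{(m-1)/2},\qquad |\omega(\zeta)|\ge c\,\Omega\,(d+\rho)^2/d^2.$$
So the function $R(\zeta)=d^{\,l-i+1/2}\Omega^{1/2}\rho^k/|\omega(\zeta)|$ satisfies
$$R\le Cd^{1/2}(d+\rho)^{(m-1)/2-i},\qquad (\Omega/d^3)^{1/2}R\le Cd\,(d+\rho)^{-2}.\tag{11}$$
Put $N=1+\Omega/d^3$. Since $2i\le m+2$, it follows that
$$N^{1/2}R\le Cd^{1/2}(d+\rho)^{-3/2}.\tag{12}$$

*Step 5. The first term of (10).* Let $\sigma=d+|s-t|$. We have $\omega'(t)=0$, $|\omega''(t)|\le C\Omega/d^2$, and $|\omega'''|\le C$ on $[0,1]$. Hence
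$$|\omega(s)|\le CN\sigma^3,\qquad |\omega'(s)|\le CN\sigma^2,\qquad s\in[0,1].$$
Also $|\zeta-s|\ge c(|s-t|+\rho)$ for all $s\in[0,1]$, and $|\zeta-s|\ge c\sigma$ on the support of $\Psi$. Therefore
$$\int_0^1\frac{|\omega(s)|}{|\zeta-s|^2}\,ds\le CN(1+d/\rho),\qquad \int_0^1\frac{\Psi'(s)^2}{|\zeta-s|^2}\,ds\le CN\int_0^1|\Psi'|\le CN\kappa,$$
$$\int_0^1\frac{\Psi(s)^2}{|\zeta-s|^4}\,ds\le C\int_0^\infty\frac{\min\{\kappa,N\sigma^3\}^2}{\sigma^4}\,d\sigma\le CN\kappa.$$
The Cauchy-Schwarz inequality now gives
$$\int_0^1\Big(\frac{|f_0(s)|}{|\zeta-s|}+\frac{|f_1(s)|}{|\zeta-s|^2}\Big)ds\le CN^{1/2}(1+d/\rho)^{1/2}E.$$
By Fubini's theorem and (12), the first term of (10) contributes to the left side of (9) at most
$$CE\int_\Gamma\frac{d^{1/2}\,|d\zeta|}{\rho^{1/2}(d+\rho)}\le CE.$$
This completes the proof for $\nu=0$.

*Step 6. The term with $\lambda$.* Let $\nu\ge1$ and $\omega_b(\zeta)=\sum_{r\le b}a_r(\zeta-1)^r$. Expanding $\omega(s)/(\zeta-s)$ at $s=1$ gives
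$$\lambda=\oint_\Gamma\frac{(t-\zeta)^k}{\omega(\zeta)}\cdot\frac{\omega_b(\zeta)-\omega(\zeta)\chi(\zeta)}{a_b(\zeta-1)^{b+1}}\,d\zeta\tag{13}$$
with $\chi=0$. By Cauchy's theorem, (13) then holds for every $\chi$ holomorphic in $\operatorname{Re}\zeta<1$. Choose
$$\delta=\frac{a_b}{a_{b+1}},\qquad \chi(\zeta)=\Big[1-\Big(\frac{1-\zeta}{1-\zeta+\delta}\Big)^m\Big]^m,$$
and put $v=|\zeta-1|/\delta$. In this half-plane $|\chi|\le Cv^{-m}$ and $|1-\chi|\le Cv^m$.

The sequence $a_r\delta^r$ is log-concave and has equal terms at $r=b$ and $r=b+1$, so it is maximal there. Thus $|a_r(\zeta-1)^r|\le a_b\delta^bv^r$ for every $r$. It follows that
$$|\omega_b-\omega\chi|\le Ca_b\delta^bv^b=Ca_b|\zeta-1|^b.$$
For $v\ge1$ this is seen by estimating the two terms separately. For $v\le1$, write the difference as $(\omega_b-\omega)+\omega(1-\chi)$.

Since $|\zeta-1|\ge c(d+\rho)$ on $\Gamma$, we obtain from (11), (13) and $2i\le m$
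$$d^{\,l-i+1/2}\Omega^{1/2}|\lambda|\le C\int_\Gamma\frac{R\,|d\zeta|}{d+\rho}\le C\int_\Gamma\frac{d^{1/2}\,|d\zeta|}{(d+\rho)^{3/2}}\le C.$$
Together with $\|f_0\|_1\le CE$, this proves (9). □

**Theorem 3.3.** *Assume (F1)-(F3), (L) and (A), and put $K_1=K+\alpha K^2$. There is $c_m>0$, depending only on $m$, with the following property. If $\tilde x$ is an extremal of $(P_T)$ with slope at most $G$, and*
$$K_1T^2\le c_m\alpha,\qquad K_1GT\le c_m\mu,\tag{14}$$
*then every feasible arc $x$ satisfies*
$$J[x]-J[\tilde x]\ge\frac\mu2\int_0^T|x^{(m-1)}-\tilde x^{(m-1)}|^2+\frac\alpha4\int_0^T|p|\,|x^{(m)}-\tilde x^{(m)}|^2.\tag{15}$$
*Thus $\tilde x$ is globally optimal. If $\mu>0$, it is the only optimal arc.*

*Proof.* Put $y=x-\tilde x$ and $Y=X-\tilde X$. For a unit vector $e$, (F1) places $F(z,t)$ within distance $1/\alpha$ of $\varphi(z,e,t)$. By (F2), $y^{(m)}$ is therefore bounded. From (1),
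$$\frac d{dt}\sum_{k=0}^{m-1}\langle p_k,y^{(k)}\rangle=\langle\ell-h,Y\rangle+\langle p,y^{(m)}\rangle,$$
and the integral of this expression is nonnegative by (2).

Where $p\ne0$ we have $\tilde x^{(m)}=\varphi(\tilde Z,p,t)$. Conditions (F3), (F1) and (F2) give
$$
\begin{aligned}
\langle h,Y\rangle-\langle p,y^{(m)}\rangle&\ge-K|p||Z-\tilde Z|^2+\alpha|p|\,|x^{(m)}-\varphi(Z,p,t)|^2\\
&\ge\tfrac\alpha2|p||y^{(m)}|^2-K_1|p||Z-\tilde Z|^2.
\end{aligned}
$$
By (F2), $|h|\le K|p|$, so the resulting inequality also holds where $p=0$. Using (L), we obtain
$$J[x]-J[\tilde x]\ge\int_0^T\Big(\mu|y^{(m-1)}|^2+\frac\alpha2|p||y^{(m)}|^2-K_1|p||Z-\tilde Z|^2\Big)dt.\tag{16}$$

To estimate the last term, note that by (1) the function $p$ differs from $\sum_k(-1)^{m-1-k}I^{m-k}(\ell_k-h_k)$ by an element of $\Pi^n$. Rescale time to $[0,1]$. Lemma 3.1 applies with $\varepsilon=KT\le\sqrt{c_m}$ and $\gamma=GT$. It gives $P$ satisfying (6) with $\beta=CGT$. The weight $W=\sum c_k|\omega_k|$ of Lemma 2.2 then satisfies
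$$|p|\le2W+2\beta,\qquad W\le2^m|p|+2^{m-1}\beta.$$
In particular, $c_k|\omega_k|\le2^{m+1}|p|$ wherever $c_k|\omega_k|>2^m\beta$.

By (A), Lemma 3.2 applies to every component of the rescaled $y$ and every $i\le j$. Use it with $\omega=\omega_k$ and $\kappa=2^m\beta/c_k$, multiply by $c_k$, and sum. For the additive term $2\beta$, use $\|y^{(i)}\|_2\le\|y^{(m-1)}\|_2$. Returning to $[0,T]$, we find
$$\int_0^T|p||Z-\tilde Z|^2\le CT^2\int_0^T|p||y^{(m)}|^2+CGT\int_0^T|y^{(m-1)}|^2.$$
For small $c_m$, this estimate, (14) and (16) give (15). Uniqueness follows because all data are fixed at one endpoint at least. □

**Remark 3.4.** Let $\mu>0$. Condition (14) holds for any $K$ when $T$ is small. It also holds on the interval $[0,1]$ of [7] when $K$ is small. It places no restriction on the size or the zeros of $p$.

## 4. Sharpness of the conditions and applications

We first show that the weighted inequality fails whenever (A) does.

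**Lemma 4.1.** *Suppose that (A) fails. Then there is $i\le j$ with the following property. For all $\varepsilon,T\in(0,1]$ there are a monic polynomial $\omega$ of degree $m-1$, with simple roots all in $(0,T)$, and a real polynomial $y$, such that*
$$y^{(k)}(eT)=0\qquad\text{for all }(k,e)\in(\{0,\dots,m-1\}\times\{0,1\})\setminus\mathcal E,\tag{17}$$
$$\int_0^Ty<0,\qquad \varepsilon\int_0^T|\omega||y^{(i)}|^2>\int_0^T|\omega||y^{(m)}|^2.\tag{18}$$

*Proof.* Since $\varepsilon$ is arbitrary, scaling reduces the claim to $T=1$. Let $\tau_1,\dots,\tau_{m-1}$ denote the roots of $\omega$. It suffices to find
$$y=S+u,\qquad S(t)=\sum_kc_k(t-\tau_k)_+^{m-1},\qquad u\text{ a polynomial},$$
satisfying (17) and the second inequality of (18) with $u^{(m)}$ in place of $y^{(m)}$.

To see this, convolve $S$ with the probability density
$$\eta_\delta(t)=\frac{\mathbf 1_{[\delta^2,\delta]}(t)}{t\log(1/\delta)}.$$
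As $\delta\to0$, the derivatives of order less than $m$ converge in $L^2$ and at both endpoints. Since $\omega(\tau_k)=0$,
$$\int_0^1|\omega|\,|(S*\eta_\delta)^{(m)}|^2=O\Big(\int t\,\eta_\delta(t)^2\,dt\Big)=O\big(1/\log(1/\delta)\big).$$
Approximate $S*\eta_\delta+u$ in $W^{m,2}$ by a polynomial, and restore (17) by a small Hermite interpolation polynomial. Finally, add a small multiple of $t^m(1-t)^m$ to make $\int y\ne0$, and change the sign of $y$ if necessary.

One of the following three cases occurs.

*Case 1: $\mathcal E$ has at least two elements.* Take $i=0$ and any distinct roots. The functions $S+u$ with $u\in\Pi$ form a space of dimension $2m-1$, and (17) imposes at most $2m-2$ conditions. Any nonzero solution will do, since $u^{(m)}=0$.

*Case 2: $2j>m+2$.* Here $m\ge5$. Take $i=j$, $\tau_k=kd$ and $c_k=1/\omega'(\tau_k)$, and let $d\to0$. To the right of all roots, $S(t)$ is a divided difference of $\tau\mapsto(t-\tau)^{m-1}$, and equals $(-1)^m\sum_k(t-\tau_k)$. Thus the endpoint data of $S$ stay bounded. So does the Hermite polynomial $u$ of degree at most $2m-1$ that cancels them. On the other hand, scaling gives
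$$\int_{\tau_1}^{\tau_2}|\omega||S^{(j)}|^2=\text{const}\cdot d^{\,m+2-2j}\to\infty.$$

*Case 3: $\mathcal E=\{(\nu,e)\}$ with $\nu\ge1$, and $2j>m$.* By reflection assume $e=1$, and take $i=j$. Choose a nonzero function $S_0(t)=\sum_{k=1}^{m-1}b_k(t+k)_+^{m-1}$ satisfying the $m-2$ conditions
$$S_0^{(l)}(0)=0,\qquad 1\le l\le m-1,\ l\ne\nu.$$
Put $\tau_k=1-kd$ and $S(t)=S_0((t-1)/d)$. For small $d$, the only value of $S$ that can violate (17) is $S(1)=S_0(0)$. A polynomial $u$ independent of $d$ corrects it. As $d\to0$,
$$\int_0^1|\omega||S^{(j)}|^2=\text{const}\cdot d^{\,m-2j}\to\infty.\qquad\square$$

Below, $x_2$ is the second coordinate of $x$, and $e_1,e_2$ are the first two coordinate vectors.

**Theorem 4.2.** *Let $n\ge2$, suppose that (A) fails, and take $i\le j$ from Lemma 4.1. For $\varepsilon\in(0,1]$ consider*
$$L=\tfrac12|x^{(m-1)}|^2+x_2,\qquad |x^{(m)}|\le r\big(x_2^{(i)}\big),\qquad r(s)=\sqrt{1+\varepsilon\sin^2s}.\tag{19}$$
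*These data satisfy (F1)-(F3) and (L) with $\alpha=1/3$, $K=\varepsilon$, $\mu=1/2$. For every $T\in(0,1]$ there are endpoint sets of pattern $\mathcal E$, each a point or a hyperplane, for which $(P_T)$ has a non-optimal extremal with slope at most $3$. The extremal and its adjoint functions are real analytic on $[0,T]$, and $p$ has no zeros.*

*Proof.* A ball of radius $r$ satisfies (F1) with constant $1/(2r)$. The stated constants follow from $r\le\sqrt2$, $|r'|\le\varepsilon$ and $r''\le\varepsilon$.

Take $\omega$ and $y$ from Lemma 4.1, and let $\tau_k$ be the roots of $\omega$. Let $\hat x$ have zero initial data and $\hat x^{(m)}=e_1\operatorname{sign}\omega$. We construct a cheaper arc that satisfies the inclusion strictly, and then approximate $\hat x$ by extremals.

*Step 1. The cheaper arc.* Put $V=\varepsilon|y^{(i)}|^2-|y^{(m)}|^2$. By (18), $\int|\omega|V>0$. The function
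$$R_\theta=\big(r(\theta y^{(i)})^2-\theta^2|y^{(m)}|^2\big)^{1/2}=1+\tfrac12\theta^2V+O(\theta^4)$$
is analytic in $\theta^2$ near zero. We seek
$$u_\theta(t)=(1-\beta)R_\theta(t)\operatorname{sign}\prod_{k=1}^{m-1}(t-\sigma_k)$$
such that
$$\int_0^Tq\,u_\theta=\int_0^Tq\operatorname{sign}\omega\qquad\text{for all }q\in\Pi.\tag{20}$$
These are $m$ smooth equations for $(\sigma,\beta)$, solved by $(\tau,0)$ when $\theta=0$. Their derivative in a direction $(\dot\sigma,\dot\beta)$ is the functional
$$q\mapsto\sum_k\pm2q(\tau_k)\dot\sigma_k-\dot\beta\int_0^Tq\operatorname{sign}\omega.$$
If this functional vanishes, the choice $q=\omega$ gives $\dot\beta=0$, and interpolation then gives $\dot\sigma=0$. The implicit function theorem therefore solves (20), with $\sigma=\tau+O(\theta^2)$. Taking $q=\omega$ in (20) yields
$$\beta=\theta^2\,\frac{\int|\omega|V}{2\int|\omega|}+O(\theta^4)>0$$
for small $\theta>0$.

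Define $x_\theta=(I^mu_\theta)e_1+\theta y\,e_2$. By (20), its first coordinate has the same endpoint data as that of $\hat x$. Moreover,
$$r(\theta y^{(i)})^2-|x_\theta^{(m)}|^2=(2\beta-\beta^2)R_\theta^2\tag{21}$$
has a positive lower bound on $[0,T]$. Since $\|u_\theta-\operatorname{sign}\omega\|_1=O(\theta^2)$,
$$J[x_\theta]-J[\hat x]=\theta\int_0^Ty+O(\theta^2)<0\tag{22}$$
for small $\theta>0$. Fix such a $\theta$.

*Step 2. Analytic extremals.* For $0\le\lambda\le1$, $X=(v_0,\dots,v_{m-1})$ and $\pi=(\pi_0,\dots,\pi_{m-1})$, consider the Hamiltonian
$$\mathcal H_\lambda(X,\pi)=\sum_{k=0}^{m-2}\langle\pi_k,v_{k+1}\rangle+r(\langle v_i,e_2\rangle)\,|\pi_{m-1}|-\lambda L(X).$$
Its vector field is analytic where $\pi_{m-1}\ne0$, and has at most linear growth, uniformly in $\lambda$. So the solutions starting in a bounded open set $B$ stay in a bounded set $B'$ for $t\le T$ and are uniformly Lipschitz. They exist until the first time $t_*$ at which $\pi_{m-1}$ reaches zero. For $\lambda>0$ they satisfy (1) with $p_k=\pi_k/\lambda$.

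Almost every solution has $t_*>T$. The argument is the standard one for measure preserving flows (compare [3]). If $t_*\le T$, the Lipschitz bound gives $\int_0^{t_*}dt/|\pi_{m-1}|=\infty$. But Liouville's theorem and $n\ge2$ give
$$\int_B\int_0^{\min\{t_*,T\}}\frac{dt}{|\pi_{m-1}(t)|}\,d\mathrm{vol}\le T\int_{B'}\frac{d\mathrm{vol}}{|\pi_{m-1}|}<\infty.$$
We can therefore choose analytic solutions $(X^N,\pi^N)$ on $[0,T]$, with $\lambda=1/N$ and $\pi^N_{m-1}$ nowhere zero, such that
$$X^N(0)\to0,\qquad \pi_k^N(0)\to(-1)^{m-1-k}\omega^{(m-1-k)}(0)\,e_1.$$
For large $N$ their slope is at most $3$.

*Step 3. Their limit.* A subsequence converges uniformly to a Lipschitz pair $(X,\pi)$. The equations for the first coordinates of $\pi^N$ are linear with forcing $O(1/N)$. Hence
$$\langle\pi_k,e_1\rangle=(-1)^{m-1-k}\omega^{(m-1-k)}.$$
In particular $|\pi_{m-1}|\ge|\omega|$, so the limit solves the system of $\mathcal H_0$ away from the roots of $\omega$.

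Let $U_1$ and $U_2$ be the norms of the parts of $X$ and $\pi$ orthogonal to $e_1$. Both vanish at $0$. Since $|r'(s)|\le|s|$, there is a constant $A$ such that a.e.
$$U_1'\le A\big(U_1+U_2/|\omega|\big),\qquad U_2'\le A(U_1+U_2).$$
Suppose that both vanish at $t_0<T$. The second inequality gives $U_2(t)\le A'(t-t_0)\max_{[t_0,t]}U_1$. The roots of $\omega$ are simple, so $(t-t_0)/|\omega(t)|$ is bounded just to the right of $t_0$. There the first inequality gives $U_1(t)\le A''(t-t_0)\max_{[t_0,t]}U_1$. Thus both functions vanish on a right neighbourhood of $t_0$.

It follows that $U_1=U_2=0$ on $[0,T]$. Hence $\pi_{m-1}=\omega e_1$ and $X=\hat X$. Writing $x^N$ for the arc with $X=X^N$, we get $J[x^N]\to J[\hat x]$.

*Step 4. The endpoint sets.* For $(k,e)\notin\mathcal E$, take the single point $(x^N)^{(k)}(eT)$. For $(k,e)\in\mathcal E$, take the hyperplane through this point orthogonal to $\pi_k^N(eT)$. Then (2) holds, so $x^N$ is an extremal.

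By Rolle's theorem, none of $\omega,\dots,\omega^{(m-1)}$ vanishes at $0$ or $T$. So the normals converge to nonzero multiples of $e_1$. By (17) and (20), the distances from the endpoint data of $x_\theta$ to these sets tend to zero. Hence there are vector polynomials $q_N\to0$, of degree at most $2m-1$, such that $x_\theta+q_N$ satisfies the endpoint constraints. For large $N$ this arc satisfies the inclusion by (21), and $J[x_\theta+q_N]<J[x^N]$ by (22). □

By (3), these extremals satisfy the conditions of [7] with analytic $x^*$ and $\eta_k^*$, once the LAM is read as the gradient of $H$. Theorems 3.3 and 4.2 together give the classification stated in the Introduction.

**Corollary 4.3.** *Fix $n\ge2$, $m$, $j$ and $\mathcal E$. The following are equivalent.*

*(a) For all positive $\alpha,K,\mu,G$ there is $T_0>0$ such that, in every problem $(P_T)$ of pattern $\mathcal E$ satisfying (F1)-(F3), (L) and $T\le T_0$, every extremal with slope at most $G$ is optimal.*

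*(b) Condition (A) holds.*

*In particular, for fixed endpoints and $j=m-1$, statement (a) holds if and only if $m\le4$.*

The threshold also appears without any cost. Call a solution of the inclusion a *geometric extremal* if it satisfies (1) with $\ell=0$ and $p\not\equiv0$. Let $\mathcal R_T(X_0)\subset\mathbb R^{mn}$ be the set of values $X(T)$ of solutions with $X(0)=X_0$.

**Corollary 4.4.** *(a) Assume (F1)-(F3), $2j\le m+2$ and $K_1T^2\le c_m\alpha$. Then every geometric extremal $\tilde x$ is the only solution with its endpoint data, and $\tilde X(T)$ lies on the boundary of $\mathcal R_T(\tilde X(0))$.*

*(b) Let $n\ge2$ and $2j>m+2$. For all $\varepsilon,T\in(0,1]$, the inclusion in (19) with $i=j$ has a geometric extremal that starts at $0$ and ends in the interior of $\mathcal R_T(0)$.*

*Proof.* (a) Lemma 3.1 with $\gamma=0$ shows that $p$ has the same zeros as a nonzero vector polynomial. So $p\ne0$ a.e. Apply Theorem 3.3 with $L=0$ and $G=\mu=0$, fixing all endpoint data except for
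$$Q_0=\{a:\langle p_0(T),a-\tilde x(T)\rangle\ge0\}.$$
By (15), $\tilde x$ is the only feasible arc. Since $\tilde x(T)$ is not isolated in $Q_0$, there are unreachable points arbitrarily close to $\tilde X(T)$.

(b) Use Step 1 of Theorem 4.2 with $\mathcal E=\emptyset$. The arc $\hat x$ is a geometric extremal with $p=\omega e_1$, and $x_\theta$ has the same endpoint data. By (21), adding small Hermite polynomials to $x_\theta$ gives solutions that start at $0$ and reach a neighbourhood of $\hat X(T)$. □

**Remark 4.5.** Convexity of $L$ alone cannot replace the Legendre condition in Corollary 4.3, even for $j=0$ and fixed endpoints. Let $n\ge2$ and take the inclusion in (19) with $i=0$. Let $\omega$ be monic of degree $m+1$ with simple roots in $(0,T)$, and put
$$L=(-1)^{m-1}\omega^{(m)}(t)\,x_1.$$
The arc $\hat x$ with zero initial data and $\hat x^{(m)}=e_1\operatorname{sign}\omega$ is an extremal with $p=\omega e_1$ and slope at most $(m+1)!$. On arcs with the same endpoint data, $J[x]=\text{const}-\int\omega x_1^{(m)}$.

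The B-spline of degree $m-1$ with knots at the roots of $\omega$ vanishes near both endpoints. Smoothing it as in Lemma 4.1 gives a polynomial $y$ with zero endpoint data and $\int|\omega|V>0$. In Step 1 of Theorem 4.2 there are now $m+1$ switching times, so we can solve (20) with $\beta=0$ by moving $m$ of them. The resulting feasible arc has cost
$$J[\hat x]-\tfrac12\theta^2\int_0^T|\omega|V+O(\theta^4)<J[\hat x].$$
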